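# A Short Proof of Exact Recovery for Thresholding Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding Orthogonal Matching Pursuit (TOMP) is a greedy algorithm whose stopping rule requires neither the sparsity nor the noise level. A theorem of Le and Novikov states that it finds the support of a sparse vector with high probability, even if the matrix has nearly parallel columns. The sources must be few, well separated, and distinguishable from their neighbors, and the noise must be small and uniformly distributed in direction. We give a short, self-contained proof of this theorem under its original hypotheses, for real or complex noise. One deterministic estimate covers every iteration, and one Gaussian computation controls the noise. The proof also removes the ratio of the largest to the smallest amplitude from the hypotheses.

**Key words.** Orthogonal matching pursuit, support recovery, vicinity, stopping rule

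**AMS subject classifications.** 94A12, 94A08

## 1. Introduction.

Locating a few point sources from the signals recorded on an array leads to a linear system

$$
b=\mathcal A\rho+e. \tag{1.1}
$$

The known matrix $\mathcal A\in\mathbb C^{N\times K}$ has unit columns $a_1,\dots,a_K$, one for each grid point of the image, and $e$ is noise. The task is to find the support $S$ of $\rho\in\mathbb C^K$, whose size $M$ is small and unknown. Throughout, $\langle u,v\rangle=u^*v$ and $\|\cdot\|$ is the Euclidean norm.

On a fine grid, neighboring points have nearly parallel columns, so guarantees based on the coherence of the whole matrix do not apply. The following notion from [6, 12] separates the neighbors of a source from the other points.

**Definition 1.1.** (Vicinity) Fix $\eta\in(0,1]$. For $i\in S$, set $\operatorname{vic}_\eta(a_i)=\{j:|\langle a_j,a_i\rangle|\ge\eta\}$.

Le and Novikov [9, Theorem 5.2] gave the following guarantee for TOMP. Its precise form is Theorem 4.1.

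**Theorem 1.2.** (Exact Recovery, informal) *Suppose that there are few sources, that the vicinity of each source is weakly correlated with the other sources, and that no other column in it is too close to the column of the source. Suppose also that the noise is small relative to the weakest source and has a uniformly distributed direction. Then TOMP, with a suitable threshold of order $\sqrt{\log N/N}$, returns $S$ with high probability.*

The proof in [9], the only one we know, treats the first and the later iterations separately. It expands each projection, bounds an inverse Gram matrix, and estimates the norm of the residual term by term. Three observations replace these computations.

1. Every residual has the form $\mathcal Ax+e$, with the *original* noise and with $x$ supported in $S$. Comparing all correlations with the largest entry of $x$ handles all iterations at once.
2. Pairing the residual with itself rules out early stopping in two lines.
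3. The noise has to be controlled only under two fixed projections, and one tail bound serves for both.

Section 2 reviews earlier work and identifies what we borrow from it. Section 3 recalls the algorithm, section 4 states the results, and section 5 proves them.

## 2. Sparsity Promoting Algorithms.

Tropp's analysis of Orthogonal Matching Pursuit (OMP) [13] rests on the fact that, without noise, the residual stays in the span of the true columns as long as no mistake is made. Versions for bounded and for Gaussian noise appear in [5] and [2].

The closest result to our selection step is due to Denis, Lorenz and Trede [3, Proposition 3.2], who extend a noiseless condition of Dossal–Mallat and Gribonval–Nielsen. They show, for real amplitudes, that OMP selects only true indices if

$$
\max_{i\in S}\sum_{l\in S\setminus\{i\}}|\langle a_i,a_l\rangle|+\max_{j\notin S}\sum_{i\in S}|\langle a_j,a_i\rangle|<1-\frac{2\max_j|\langle a_j,e\rangle|}{\min_{i\in S}|\rho_i|}.
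$$

Our first observation belongs to this line of work. The first half of Proposition 4.2 is an instance of this criterion, which we prove directly rather than through a pseudoinverse and a Neumann series. Makurin, Malykhin, Ryutin and Temlyakov [11, Theorem 1.2] give a related criterion for highly coherent dictionaries. The stopping rules in [3, 11] use a known bound on the noise, so those results do not cover TOMP.

Normalizing by the residual removes the need for such a bound, as in the square-root LASSO [1]. Fletcher and Rangan [7] studied OMP with the same normalized test as TOMP, asymptotically and for Gaussian matrices. Le and Novikov [10] used this test for incoherent matrices in an algorithm that accepts several indices at once. Kallummil and Kalyani [8] calibrate a stopping rule based on residual ratios with the Beta distribution, and our Lemma 4.3 is a variant of that classical computation. The pairing in our second observation is a standard device in greedy approximation [4].

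What we add is the observation that the hypotheses of [9] fit the criterion above, together with short arguments that the normalized test stops neither too early nor too late. None of the cited results is used in the proofs.

## 3. Thresholding Orthogonal Matching Pursuit.

For a set $\Omega$ of indices, let $Q_\Omega$ be the orthogonal projection of $\mathbb C^N$ onto the orthogonal complement of $\operatorname{span}\{a_i:i\in\Omega\}$. The algorithm of [9] can be written as follows.

**Algorithm 3.1** (TOMP). The inputs are $\mathcal A$, $b$ and a threshold $\tau>0$. Start from $\Omega^0=\emptyset$, and for $n=0,1,\dots$ repeat:

- **Projection.** Set $b^n=Q_{\Omega^n}b$.
- **Stopping Criterion.** If $|\langle a_j,b^n\rangle|\le\tau\|b^n\|$ for all $j$, output $\Omega^n$.
- **Selection.** Otherwise, form $\Omega^{n+1}$ by adding to $\Omega^n$ any index $j$ that maximizes $|\langle a_j,b^n\rangle|$.

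## 4. Main Result.

The matrix $\mathcal A$ and the vector $\rho$ are fixed. Let $N\ge2$, $K=N^\beta$ and $\kappa>0$, and set

$$
\tau=\sqrt{2(\beta+\kappa)\frac{\log N}{N}},\qquad \rho_{\min}=\min_{i\in S}|\rho_i|,\qquad \gamma=\frac{\max_{i\in S}|\rho_i|}{\rho_{\min}}.
$$

The separation of the sources is measured by

$$
\mu=\max_{\substack{i,l\in S\\ i\ne l}}|\langle a_i,a_l\rangle|,\qquad
\nu=\max_{\substack{i,l\in S\\ i\ne l}}\ \max_{j\in\operatorname{vic}_\eta(a_i)}|\langle a_j,a_l\rangle|,
$$

where an empty maximum is zero. Since $i\in\operatorname{vic}_\eta(a_i)$, we have $\mu\le\nu$. In [9], $\nu$ is written $c_1/\sqrt N$, and condition (5.2) there amounts to its definition. The other hypotheses of [9], numbered (5.3), (5.4) and (5.6) there, are these.

1. For $i\in S$ and $j\in\operatorname{vic}_\eta(a_i)\setminus\{i\}$,
$$
|\langle a_j,a_i\rangle|<1-\gamma\Big(2M\nu+\frac83M^2\nu^2\Big)-\frac{2\tau\|e\|}{\rho_{\min}}. \tag{4.1}
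$$
2. The noise obeys
$$
\|e\|\le\frac{\rho_{\min}}{2\tau}\Big(\frac23-M\eta-\frac43M^2\eta^2\Big). \tag{4.2}
$$
3. The sparsity obeys
$$
M\mu\le\frac14,\qquad M\tau\le\frac15. \tag{4.3}
$$

The restriction $j\neq i$ is implicit in [9], since (4.1) cannot hold for $j=i$. If $M=0$, all conditions are regarded as void.

Put $\delta=\tau\|e\|/\rho_{\min}$. Because $\gamma\ge1$ and $M\le M^2$, conditions (4.1)–(4.3) imply

$$
|\langle a_j,a_i\rangle|+2M\nu+2\delta<1\quad\text{for } i\in S,\ j\in\operatorname{vic}_\eta(a_i)\setminus\{i\}, \tag{4.4}
$$

$$
M\eta+2\delta\le\frac23,\qquad M\mu\le\frac14,\qquad M\tau^2\le\frac1{25}. \tag{4.5}
$$

We will use only these consequences.

Call $e$ *isotropic* if $e=0$, or if $e/\|e\|$ is uniform on the unit sphere of $V$, where $V$ is either $\mathbb R^N$ or $\mathbb C^N$. The matrix may be complex in both cases. If $\|e\|$ is random, the conditions above are required to hold almost surely.

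**Theorem 4.1.** (Exact Recovery of TOMP) *Let $b=\mathcal A\rho+e$ with $e$ isotropic. Assume (4.1)–(4.3), or only (4.4)–(4.5). Then, with probability at least $1-3N^{-\kappa}$, TOMP with threshold $\tau$ makes exactly $M$ selections and outputs $S$.*

This contains [9, Theorem 5.2], which assumes (4.1)–(4.3) and asserts probability $1-4N^{-\kappa}$. The proof has a deterministic ingredient and a probabilistic one.

**Proposition 4.2.** *Assume $M\ge1$, (4.4), (4.5), and $|\langle a_j,e\rangle|\le\tau\|e\|$ for all $j$. Let $x$ be supported in $S$ with $\|x\|_\infty\ge\rho_{\min}$, and put*

$$
r=\mathcal Ax+e,\qquad C=\max_{i\in S}|\langle a_i,r\rangle|.
$$

*Then $|\langle a_j,r\rangle|<C$ for every $j\notin S$, and $\tau\|r\|<C$.*

**Lemma 4.3.** *Let $e$ be isotropic, let $a\in\mathbb C^N$ be a fixed unit vector, and let $Q$ be a fixed orthogonal projection of $\mathbb C^N$ whose kernel has complex dimension at most $k$. For every $\tau>0$,*

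$$
\mathbb P\big(|\langle a,Qe\rangle|>\tau\|Qe\|\big)\le\exp\big(-\tau^2(N/2-k-1)\big).
$$

The proposition says that TOMP continues and chooses correctly while a source is missing. The lemma supplies the noise hypothesis of the proposition, and it makes TOMP stop once all sources are found.

## 5. Proofs of the Main Results.

### 5.1. Proof of Proposition 4.2.

*Proof.* Divide $x$, $e$ and $r$ by $\|x\|_\infty\ge\rho_{\min}$, keeping the number $\delta$ fixed. We may thus assume that $\|x\|_\infty=1$ and $|\langle a_j,e\rangle|\le\tau\|e\|\le\delta$ for all $j$. Testing $r$ against a column $a_i$ with $|x_i|=1$ gives

$$
C\ge1-M\mu-\delta\ge\tfrac34-\delta. \tag{5.1}
$$

Let $j\notin S$. If $j$ lies in no vicinity, then (4.5) and (5.1) give

$$
|\langle a_j,r\rangle|\le M\eta+\delta\le\tfrac23-\delta<C.
$$

If $j\in\operatorname{vic}_\eta(a_i)$ for some $i\in S$, then (4.4), $\mu\le\nu$ and (5.1) give

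$$
|\langle a_j,r\rangle|\le|\langle a_j,a_i\rangle|+M\nu+\delta<1-M\nu-\delta\le C.
$$

It remains to show that $\tau\|r\|<C$. By (4.5), $\delta\le1/3$, so $C\ge5/12$ and $r\ne0$. If $C\le\tau\|r\|$, then

$$
\|r\|^2=\langle r,\mathcal Ax\rangle+\langle r,e\rangle\le MC+\|r\|\,\|e\|\le\|r\|\,(M\tau+\|e\|).
$$

Hence $C\le\tau\|r\|\le M\tau^2+\delta\le\frac1{25}+\frac13<\frac5{12}$, a contradiction. ∎

### 5.2. Proof of Lemma 4.3.

*Proof.* The event is empty if $e=0$ or $\tau\ge1$, so assume otherwise. Regard $V$ as a real Euclidean space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The event depends only on the direction of $e$, so we may replace $e$ by a standard Gaussian vector $g$ in $V$.

The real subspace $L=\{y\in V: Qy=y,\ \langle a,y\rangle=0\}$ is cut out by at most $2k+2$ real equations, so its dimension is $d\ge N-2k-2$. Write $g=y+z$ with $y\in L$ and $z\perp L$. Then $y$ and $z$ are independent, and $\|y\|^2$ has the $\chi^2_d$ distribution.

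Put $\xi=\langle a,Qg\rangle=\langle a,Qz\rangle$, which is independent of $y$. Since $Qg=y+Qz$ and $\operatorname{Re}\langle y,Qz\rangle=\operatorname{Re}\langle y,z\rangle=0$,

$$
\|Qg\|^2=\|y\|^2+\|Qz\|^2\ge\|y\|^2+|\xi|^2.
$$

Our event therefore implies $|\xi|^2>s\|y\|^2$, where $s=\tau^2/(1-\tau^2)$.

The map $g\mapsto\xi$ is a real-linear contraction of rank at most two, so $\mathbb P(|\xi|^2>t)\le\mathbb P(\chi^2_2>t)=\exp(-t/2)$ for $t\ge0$. Conditioning on $y$ bounds the probability of our event by

$$
\mathbb E\exp\big(-s\|y\|^2/2\big)=(1+s)^{-d/2}=(1-\tau^2)^{d/2}\le\exp\big(-\tau^2(N/2-k-1)\big).
$$

∎

### 5.3. Proof of Theorem 4.1.

*Proof.* Consider the event that

$$
|\langle a_j,e\rangle|\le\tau\|e\|\quad\text{and}\quad|\langle a_j,Q_Se\rangle|\le\tau\|Q_Se\|\qquad\text{for all } j. \tag{5.2}
$$

Apply Lemma 4.3 with $k=M$ to $Q=I$ and to $Q=Q_S$, and note that $K\exp(-\tau^2N/2)=N^{-\kappa}$. For $M\ge1$, a union bound and (4.5) show that (5.2) fails with probability at most

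$$
2N^{-\kappa}\exp\big((M+1)\tau^2\big)\le2N^{-\kappa}\exp(2/25)<3N^{-\kappa}.
$$

For $M=0$ the two halves of (5.2) coincide. They always hold if $\tau\ge1$, and otherwise fail with probability at most $N^{-\kappa}\exp(\tau^2)<3N^{-\kappa}$.

Assume (5.2), and suppose that $\Omega^n\subsetneq S$. The Projection step subtracts from $b$ a combination of columns indexed by $\Omega^n$. Thus $b^n=\mathcal Ax+e$, where $x$ is supported in $S$ and agrees with $\rho$ on $S\setminus\Omega^n$. In particular, $\|x\|_\infty\ge\rho_{\min}$. By Proposition 4.2, TOMP does not stop, and it selects an index in $S$. This index is new, because its correlation with $b^n$ is nonzero while $b^n\perp a_i$ for $i\in\Omega^n$.

By induction, $\Omega^M=S$. Then $b^M=Q_Se$, and the second half of (5.2) is exactly the Stopping Criterion. ∎

## 6. Conclusions.

The exact recovery theorem for TOMP follows from one estimate for vectors of the form $\mathcal Ax+e$ and one tail bound. The amplitude ratio $\gamma$ and the quadratic terms in (4.1)–(4.2) are unnecessary, and $M\tau\le1/5$ can be relaxed to $M\tau^2\le1/25$. The distribution of the noise enters only through (5.2).

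The proof also settles three points that the argument in [9, section 7] leaves open.

- That argument excludes early stopping under a further bound $\|e\|\le f(M,\tau)\rho_{\min}$, which does not follow from (4.2) when $\eta$ is small. Proposition 4.2 needs no such bound.
- It applies its noise estimates to the intermediate projections $Q_{\Omega^n}$, which depend on $e$. Here only $I$ and $Q_S$ occur.
- It compares the final correlations with $\tau\|e\|$, whereas the algorithm uses the possibly smaller quantity $\tau\|Q_Se\|$. Lemma 4.3 gives the required comparison.
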